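\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{Identification of Switched Linear Systems:\\ How Long an Extra Subsystem Can Stay Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that noise-free data come from a switched linear system with $S+1$ subsystems whose outputs differ at every regressor. We ask for how many samples a model with only $S$ subsystems can fit the data exactly, whatever the switching sequence. For regressors in general position in $\mathbb{R}^n$, the persistence of excitation condition of Mu, Chen, Cheng and Bai limits this number to about $nS^2/2$. We show that without general position the worst case is $\Theta(nS^2\log S)$. The upper bound holds for every $n$, and that many samples expose the extra subsystem with high probability under uniformly random switching. The matching lower bound holds for $n\ge S^{C\log\log S}$. It uses binary regressors with three nonzero entries, arranged along a Ruzsa--Szemer\'edi graph. More generally, if the true system has $K>S$ subsystems, the answer is $\Theta(nS\log K/\log(K/S))$.
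\end{abstract}

\noindent\textbf{\textit{Keywords---}} Switched linear systems, Persistence of excitation, Number of subsystems, Induced matchings.

\section{Introduction}

A switched linear (SL) system produces each output with one of finitely many linear subsystems, and the active subsystem is not observed. The data must therefore settle both the parameters and the number of subsystems. Mu, Chen, Cheng and Bai \cite{Mu} address both tasks. They give a persistence of excitation (PE) condition that can be met with
\begin{equation}\label{N0}
N_0(n,S)=\frac{(n-1)S^2+(n+1)S}{2}
\end{equation}
samples. They also propose an estimator of the number of subsystems, whose analysis assumes that a model with too few subsystems leaves a residual. This paper asks how many samples it can take for that residual to appear.

\subsection{Problem Statement}

Write $[m]=\{1,\dots,m\}$. The data are generated by
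\begin{equation}\label{sys}
y_k=x_k^T\vartheta_{\zeta_k},\qquad k=1,\dots,N,
\end{equation}
with regressors $x_k\in\mathbb{R}^n$, parameters $\vartheta_1,\dots,\vartheta_K\in\mathbb{R}^n$ and a switching sequence $\zeta_k\in[K]$. Let $S<K$. We call the record $\{(x_k,y_k)\}$ \emph{$S$-fittable} if
\begin{equation}\label{fit}
\min_{\theta_1,\dots,\theta_S}\ \sum_{k=1}^N\min_{s\in[S]}(y_k-x_k^T\theta_s)^2=0 .
\end{equation}
This is the least squares problem of \cite{Mu} with the membership indices minimized out. On an $S$-fittable record, a criterion that adds to this cost a penalty increasing in the number of subsystems selects at most $S$ of them.

A subsystem that is never active cannot be detected. We therefore grant the experimenter the best switching sequence, and ask for how large an $N$ the record can be $S$-fittable for \emph{every} switching sequence.

\subsection{Existing results}

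Three lines of work bear on the question.
\begin{enumerate}[1)]
\item \textit{Covering conditions}. The uniqueness results of \cite{Hennig,Bako11,Bako20,Mu} need regressors that cannot be covered by few hyperplanes. For regressors in general position, the argument of \cite{Mu} bounds our $N$ by \eqref{N0}. Such conditions exclude simple designs. For example, three hyperplanes through the origin cover $\{0,1\}^n$, so the PE condition of \cite{Mu} never holds for such regressors when $n\ge2$ and $S\ge3$.

\item \textit{Algebraic approach}. The polynomial lifting of \cite{Vidal03,Vidal08} bounds our $N$ by $\binom{n+S}{n}-1$ without general position. This is exponential when $n$ and $S$ grow together.

\item \textit{Shattering}. Our question asks for a shattered set in the sense of list learning \cite{CP,MSTY}. Those papers characterize learnability by combinatorial dimensions, but do not evaluate them for SL systems. For binary labels, an $S$-fold union of a class of VC dimension $n$ has VC dimension $O(nS\log S)$, and this can be attained \cite{EA,CKM}. The quantity studied here turns out to be larger by a factor of $S$.
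\end{enumerate}

\subsection{Contributions}

Let $H(n,S,K)$ be the largest $N$ in question. We prove that
\[
H(n,S,K)=\Theta\Big(nS\,\frac{\ln K}{\ln(K/S)}\Big),\qquad\text{in particular}\qquad H(n,S,S+1)=\Theta(nS^2\ln S),
\]
with absolute constants. The upper bound holds for every $n$, and the lower bound for $n\ge S^{C\ln\ln S}$.

The main contribution is the lower bound for $K=S+1$. A model with $nS$ real parameters can fit every $(S+1)$-level output sequence of length proportional to $nS^2\ln S$. This exceeds the count \eqref{N0} by an unbounded factor. The upper bound, which adapts the branching-weights method of online learning \cite{LW,AL}, shows that no choice of regressors does better.

Section 2 defines the masking length and bounds it from above. Section 3 constructs the masking regressors. Section 4 compares the result with the known sample counts, and Section 5 concludes.

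\section{The Masking Length}

We keep one hypothesis from \cite{Mu}, the second item of its Assumption 1.

\begin{assum}\label{ties}
$x_k^T\vartheta_i\neq x_k^T\vartheta_j$ for all $k$ and all $i\ne j$.
\end{assum}

\begin{defn}
The regressors $x_1,\dots,x_N$ \emph{mask} the system \eqref{sys} at order $S$ if Assumption~\ref{ties} holds and the record is $S$-fittable for every $\zeta\in[K]^N$. The \emph{masking length} $H(n,S,K)$ is the largest $N$ for which some regressors in $\mathbb{R}^n$ mask some system with $K$ subsystems at order $S$.
\end{defn}

\begin{exmp}\label{triv}\rm
Use each standard basis vector $S$ times, and let $\vartheta_j=(j,\dots,j)^T$. Every output sequence is fitted by devoting one entry of one $\theta_s$ to each sample. Hence $H(n,S,K)\ge nS$, as a parameter count suggests.
\end{exmp}

\subsection{An Upper Bound for Arbitrary Regressors}

A \emph{candidate} is a tuple $A=(A_1,\dots,A_S)$ of nonempty affine subspaces of $\mathbb{R}^n$, together with a positive weight. Let $V_k(A)$ be the set of $v\in\mathbb{R}$ such that $x_k^T\theta$ is identically $v$ on some $A_s$. Then $|V_k(A)|\le S$.

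Fix $\gamma\in(0,1)$ and start from the single candidate $(\mathbb{R}^n,\dots,\mathbb{R}^n)$ with weight $1$. At time $k$, keep every candidate with $y_k\in V_k(A)$. Replace every other candidate by its children. The $s$-th child has $A_s\cap\{\theta:x_k^T\theta=y_k\}$ in place of $A_s$, and it is created only if this set is nonempty. Each child receives $\gamma/S$ times the weight of its parent.

Let $w_k$ be the total weight after time $k$. Let $q_k(v)$ be the fraction of $w_{k-1}$ carried by candidates with $v\in V_k(A)$, with $q_k=0$ if $w_{k-1}=0$.

\begin{lemma}\label{weights}
For every $k$,
\begin{equation}\label{rec}
w_k\le w_{k-1}\big(\gamma+(1-\gamma)q_k(y_k)\big).
\end{equation}
If the first $k$ samples are $S$-fittable, then $w_k\ge(\gamma/S)^{nS}$.
\end{lemma}

\begin{proof}
The children of a candidate carry at most $\gamma$ times its weight, which gives \eqref{rec}.

Let $\theta_1,\dots,\theta_S$ fit the samples. We follow a line of candidates with $\theta_s\in A_s$ for all $s$. Suppose that such a candidate is replaced at time $l$, and choose $s$ with $y_l=x_l^T\theta_s$. The function $x_l^T\theta$ is not constant on $A_s$, since otherwise $y_l\in V_l(A)$. So the $s$-th child exists, still contains the $\theta$'s, and has $\sum_s\dim A_s$ smaller by one. This can happen at most $nS$ times.
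\end{proof}

\begin{thm}\label{upper}
Let $K>S\ge1$. Let the regressors and the switching sequence be random, and let Assumption~\ref{ties} hold almost surely. Suppose that, given $x_1,\dots,x_k$ and $\zeta_1,\dots,\zeta_{k-1}$, each value of $\zeta_k$ has probability at least $\alpha$. Then
\begin{equation}\label{prob}
\Pr[\text{the record is $S$-fittable}]\le(2K)^{nS}\big(1-(K-S)\alpha\big)^{N/2}.
\end{equation}
In particular,
\begin{equation}\label{ub}
H(n,S,K)\le 2nS\,\frac{\ln(2K)}{\ln(K/S)} .
\end{equation}
\end{thm}

\begin{proof}
Put $\rho=1-(K-S)\alpha$ and $\gamma=\sqrt\rho/(1+\sqrt\rho)$, so that $\gamma+(1-\gamma)\rho=\sqrt\rho$. Since $\alpha\le1/K$, we have $\rho\ge S/K$, and hence $S/\gamma\le S+\sqrt{SK}\le2K$.

By Assumption~\ref{ties}, for each candidate $A$ at least $K-S$ subsystems have their output outside $V_k(A)$. Thus the conditional expectation of $q_k(y_k)$, given the past and $x_k$, is at most $\rho$. By \eqref{rec}, $\mathbb{E}w_N\le\rho^{N/2}$. Lemma~\ref{weights} and Markov's inequality give \eqref{prob}.

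For masking regressors with independent uniform switching, $\alpha=1/K$ and the probability in \eqref{prob} equals $1$. This gives \eqref{ub}.
\end{proof}

Two comments are in order.
\begin{itemize}
\item The regressors may depend on past outputs, so Theorem~\ref{upper} covers switched ARX systems. It imposes no rank condition.
\item For $K=S+1$ and uniform switching, the extra subsystem is exposed with probability at least $1-\delta$ once $N\ge2(S+1)\big(nS\ln(2S+2)+\ln(1/\delta)\big)$.
\end{itemize}

\section{Masking Regressors}

Call $x_1,\dots,x_N\in\{0,1\}^n$ a \emph{design} if
\begin{enumerate}[1)]
\item each $x_k$ has at most three nonzero entries;
\item some $a\in\mathbb{R}^n$ satisfies $x_k^Ta=1$ for all $k$;
\item the record $\{(x_k,y_k)\}$ is $S$-fittable for every $y\in[K]^N$.
\end{enumerate}
A design masks the system $\vartheta_j=ja$, $j\in[K]$, whose output is $y_k=\zeta_k$. Example~\ref{triv} is a design.

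Designs on disjoint sets of coordinates can be concatenated, and unused coordinates are harmless. So a design of length $N_1$ in dimension $n_1$ gives, in every dimension $n\ge n_1$, a design of length
\begin{equation}\label{sum}
\lfloor n/n_1\rfloor N_1\ \ge\ \frac n2\cdot\frac{N_1}{n_1}.
\end{equation}

Throughout this section $r=K-S$, the letters $c$ and $C$ denote positive absolute constants, and ``large'' means larger than an absolute constant. We use three standard inequalities.
\begin{itemize}
\item \textit{Chernoff}. Let $X$ be a sum of independent indicators. If $\mathbb{E}X\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathbb{E}X\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.
\item \textit{McDiarmid} \cite{McD}. If $X$ is a function of $R$ independent variables, and changing one of them changes $X$ by at most $1$, then $\Pr[X\le\mathbb{E}X-\beta]\le e^{-2\beta^2/R}$ for $\beta>0$.
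\item \textit{Mallows} \cite{Mal}. For counts $X_1,X_2,\dots$ of a multinomial distribution, $\Pr[X_i\le d_i\text{ for all }i]\le\prod_i\Pr[X_i\le d_i]$.
\end{itemize}

\subsection{Few Extra Subsystems}

The construction arranges that each regressor misses only $2r$ of the $K$ output levels, and that the missed levels can be steered. The following example shows the mechanism.

\begin{exmp}\rm
Let $\{\tau,\tau',\tau''\}=\{1,2,3\}$, and take five subsystems with parameters
\[
(\tau,-\tau),\quad(\tau',0),\quad(\tau'',0),\quad(0,-\tau'),\quad(0,-\tau'').
\]
At the regressor $(1,1)$ their outputs are $0,\pm\tau',\pm\tau''$. Of the seven levels $-3,\dots,3$, only $\pm\tau$ are missed, and $\tau$ is ours to choose.
\end{exmp}

In the example only one subsystem is nonzero on both coordinates. To reuse the coordinates for many subsystems we need a Ruzsa--Szemer\'edi graph \cite{RS}, that is, a union of large induced matchings. The next lemma is a version of the construction of Fischer et al.\ \cite{FLNRRS}, proved here for completeness.

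\begin{lemma}\label{RSlem}
Let $t\ge2$, let $d$ be the least even integer above $16\ln t$, and let $g=2(2d)^d$. There is a bipartite graph on $g$ vertices whose edge set is a disjoint union of matchings $M_1,\dots,M_t$, each with $g/8$ edges, such that for $l\ne j$ no edge of $M_l$ has both ends covered by $M_j$.
\end{lemma}

\begin{proof}
Two independent uniform vectors $z,z'\in\{\pm1\}^d$ satisfy $|z^Tz'|>d/2$ with probability at most $2e^{-d/8}$, by Hoeffding's inequality. Since $t^2e^{-d/8}<1$, there are $z_1,\dots,z_t\in\{\pm1\}^d$ with $|z_j^Tz_l|\le d/2$ for $j\ne l$.

Let each side of the graph be a copy of $\mathbb{Z}_{2d}^d$, and put $\phi_j(v)=z_j^Tv\bmod 2d$. The matching $M_j$ joins each left vertex $v$ with $\phi_j(v)\in\{0,\dots,d/2-1\}$ to the right vertex $v+z_j$. The map $\phi_j$ is a surjective homomorphism, so $M_j$ has $(2d)^d/4=g/8$ edges. Its right ends have $\phi_j\in\{d,\dots,3d/2-1\}$.

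If the left end of an edge of $M_l$, $l\neq j$, is covered by $M_j$, then its right end has $\phi_j\in\{-d/2,\dots,d-1\}$ modulo $2d$. That right end is not covered by $M_j$. In particular the matchings are disjoint.
\end{proof}

\begin{prop}\label{match}
Let $S$ be large, $1\le r\le\sqrt S$ and $n\ge S^{C\ln\ln S}$. Then there is a design in dimension $n$ of length at least $c\,nS^2(\ln S)/r$.
\end{prop}

\begin{proof}
Put
\[
W=\lfloor S/4\rfloor,\qquad t=\Big\lfloor\frac{S}{16r}\Big\rfloor,\qquad R=\Big\lfloor\frac{S\ln S}{40}\Big\rfloor,\qquad P=tR .
\]
Take the graph of Lemma~\ref{RSlem}, with edge set $E$. Then $|E|=tg/8$ and $g=S^{O(\ln\ln S)}$.

\smallskip\noindent\emph{Step 1: the regressors.}
There is a \emph{vertex coordinate} $(p,i)$ for each $p\in[P]$ and each vertex $i$. There is an \emph{offset coordinate} $(e,l)$ for each $e\in E$ and $l\in[R]$. For $p\in[P]$, $e=ii'\in E$ and $l\in[R]$, the regressor $x_{p,e,l}$ has ones at $(p,i)$, $(p,i')$ and $(e,l)$, and zeros elsewhere. Let $a$ be the indicator vector of the offset coordinates.

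The dimension and the length are
\[
n_1=\tfrac98\,gtR=S^{O(\ln\ln S)},\qquad N_1=\tfrac18\,gt^2R^2 .
\]
Thus $N_1/n_1=tR/9\ge cS^2(\ln S)/r$. By \eqref{sum}, it remains to fit an arbitrary output sequence $y_{p,e,l}\in[K]$, which we now fix.

\smallskip\noindent\emph{Step 2: the subsystems.}
Among the $S$ subsystems of the model, set aside $t$ \emph{bundles} of $r$ subsystems each, $W$ \emph{left fillers} and $W$ \emph{right fillers}. This is possible because $tr+2W\le S$. Bundle $j$ is attached to the edges of $M_j$.

The subsystems \emph{present} at a vertex $i$ are the bundles of the edges at $i$, together with the first $W-r\deg(i)$ fillers of the side of $i$. Since $r\deg(i)\le rt\le W$, exactly $W$ subsystems are present at $i$.

By Lemma~\ref{RSlem}, the subsystems present at both ends of an edge $e$ are exactly the bundle of $e$. Let $D_e$ be the set of subsystems present at exactly one end of $e$. It has $2(W-r)$ members, and it does not depend on $p$.

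\smallskip\noindent\emph{Step 3: the parameters.}
Suppose we are given integers $h_{e,l}\in\{W+1,\dots,K-W\}$, and $r$-element sets $T_{p,e}\subset[W]$ such that $T_{p,e}\cap T_{p,e'}=\emptyset$ whenever distinct edges $e,e'$ share a vertex.

Consider a coordinate $(p,i)$ with $i$ on the left. For each edge $e$ at $i$, the members of its bundle receive the elements of $T_{p,e}$ in increasing order. The fillers present at $i$ receive the remaining elements of $[W]$, and all other subsystems receive $0$. For $i$ on the right we do the same and then change all signs.

At the coordinate $(e,l)$, the members of $D_e$ receive $h=h_{e,l}$. The other $S-2W+2r$ subsystems receive values that include all $K-2W=S-2W+r$ elements of $[K]\setminus(h\pm[W])$.

Now evaluate the model at $x_{p,e,l}$. For a subsystem outside $D_e$, the two vertex coordinates either both vanish or cancel. These subsystems therefore produce every level in $[K]\setminus(h\pm[W])$. The members of $D_e$ produce the levels $h\pm([W]\setminus T_{p,e})$. So the only levels of $[K]$ that can be missed are $h\pm T_{p,e}$, and the record is fitted provided that
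\begin{equation}\label{avoid}
|y_{p,e,l}-h_{e,l}|\notin T_{p,e}\qquad\text{for all }p,e,l .
\end{equation}

\smallskip\noindent\emph{Step 4: the choice of $h$ and $T$.}
Draw the $h_{e,l}$ independently and uniformly from their $K-2W\ge S/2$ possible values. Fix $p$ and treat the edges in a fixed order. On reaching $e$, let $F\subset[W]$ consist of the elements not used on earlier edges adjacent to $e$. Then
\[
|F|\ge W-2(t-1)r\ge S/8,
\]
and $F$ is independent of $h_{e,1},\dots,h_{e,R}$.

Call $\tau\in F$ \emph{free} if $\tau\ne|y_{p,e,l}-h_{e,l}|$ for all $l\in[R]$. If at least $r$ elements are free, let $T_{p,e}$ consist of the $r$ smallest of them. Otherwise the procedure fails.

Condition on $F$, and let $X$ be the number of free elements. Each $l$ excludes a given $\tau$ with probability at most $4/S$, so
\[
\mathbb{E}X\ge\frac S8\Big(1-\frac4S\Big)^R\ge\frac S8\,e^{-5R/S}\ge\frac{S^{7/8}}8 .
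\]
Changing one $h_{e,l}$ changes $X$ by at most $1$. For large $S$ we have $r\le S^{7/8}/16$, and McDiarmid's inequality gives
\[
\Pr[X<r]\le\exp\Big(-\frac{S^{7/4}}{128R}\Big)\le e^{-\sqrt S}.
\]
There are only $P|E|=S^{O(\ln\ln S)}$ pairs $(p,e)$. By the union bound, some choice of the $h_{e,l}$ lets the procedure succeed for all of them. The resulting sets are disjoint on adjacent edges and satisfy \eqref{avoid}.
\end{proof}

\subsection{Many Extra Subsystems}

For larger $r$ the graph is not needed. We use blocks of subsystems whose values are permuted, and the next lemma supplies the permutations.

\begin{lemma}\label{cover}
Let $m$ be large, $2m\le Q\le m^{1.01}$ and $\lambda=\ln(Q/m)$. Let $I$ be a set with $|I|\le\bar R:=2^{-9}m(\ln m)/\lambda$. Let $\xi_{s,l}$, $s\in[m]$, $l\in I$, be independent random variables with $\Pr[\xi_{s,l}=v]=1/Q$ for every $v\in[m]$. With probability at least $1-\exp(-m^{1/3})$, there is a permutation $\pi$ of $[m]$ such that every $l\in I$ satisfies $\xi_{s,l}=\pi(s)$ for some $s$.
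\end{lemma}

\begin{proof}
At step $s=1,\dots,\lfloor m/2\rfloor$, reveal the variables $\xi_{s,l}$, $l\in I$. Let $\pi(s)$ be an unused value that covers the most uncovered indices, where $v$ covers $l$ if $\xi_{s,l}=v$. At least $m/2$ values are unused at each step.

Put $Z=Q\ln m$, and for $1\le U\le\bar R$ put
\[
f(U)=\frac{\ln m}{4\ln(Z/U)} .
\]
Since $\bar R\le Z/e$, the function $f$ is positive, increasing and at most $\ln m$. For $U\ge m^{0.8}$ we have $\ln(Z/U)\le0.21\ln m+\ln\ln m$, so $f(U)\ge1$.

Suppose that $U\ge m^{0.8}$ indices are uncovered, and let $d=\lfloor f(U)\rfloor\ge f(U)/2$. A given value covers exactly $d$ of them with probability at least
\[
\Big(\frac U{dQ}\Big)^de^{-2U/Q}\ge\Big(\frac UZ\Big)^{f(U)}m^{-1/4}=m^{-1/2}.
\]
By Mallows' inequality, the step covers at least $d$ indices except with probability $(1-m^{-1/2})^{m/2}\le e^{-\sqrt m/2}$. Such a step lowers $\Psi(U)=\sum_{j=1}^U1/f(j)$ by at least $d/f(U)\ge1/2$.

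The bound $U!\ge(U/e)^U$ gives $\Psi(U)\le4U\ln(eZ/U)/\ln m$, which is increasing for $U\le Z$. Since $Z/\bar R=2^9\lambda e^\lambda$, the initial value satisfies
\[
\Psi(|I|)\le\frac{m}{2^7\lambda}\,(1+\ln\lambda+\lambda+9\ln2)\le\frac{11m}{128},
\]
where we used $1+\ln\lambda\le\lambda$ and $\ln2\le\lambda$. So, except with probability $me^{-\sqrt m/2}$, fewer than $m^{0.8}$ indices remain after at most $m/5$ steps.

At least $m/4$ steps are left. While some index is uncovered, each step covers one with conditional probability at least $m/(2Q)\ge m^{-0.01}/2$. By Chernoff's inequality these steps cover all remaining indices, except with probability $\exp(-m^{0.99}/64)$. Finally, extend $\pi$ to a permutation in any way.
\end{proof}

\begin{prop}\label{block}
Let $S$ be large. Let $m$ be an integer with $\ln^4S\le m\le S$ such that $m\ge r$ or $m=S$. Suppose that $Q:=2m+r-1\le m^{1.01}$. Then in every dimension $n\ge S^2$ there is a design of length at least
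\[
c\,\frac{nS^2\ln m}{m\ln(Q/m)} .
\]
\end{prop}

\begin{proof}
Note that $Q\ge2m$. With $\bar R$ as in Lemma~\ref{cover}, put
\[
b=\lfloor S/m\rfloor,\qquad R_0=\lfloor\bar R\rfloor,\qquad R=b\lfloor R_0/4\rfloor,\qquad P=bR .
\]
Since $\ln2\le\ln(Q/m)\le0.01\ln m$, we have $R_0\ge m/6$ and $2P\le S^2$.

Use $P$ coordinates $p\in[P]$ and $P$ offset coordinates $(j,l)\in[b]\times[R]$. For each choice of $p$ and $(j,l)$, the regressor $x_{p,j,l}$ has ones at these two coordinates. Let $a$ be the indicator vector of the offset coordinates. Then $n_1=2P\le S^2$ and $N_1=P^2$, so
\[
\frac{N_1}{n_1}=\frac P2\ge c\,\frac{S^2\ln m}{m\ln(Q/m)} .
\]
By \eqref{sum}, it remains to fit an arbitrary output sequence $y_{p,j,l}\in[K]$.

Divide the subsystems into $b$ blocks of size $m$ and $S-bm$ spares. At coordinate $p$, the $s$-th member of block $j$ receives $\pi_{p,j}(s)$, where $\pi_{p,j}$ is a permutation of $[m]$ to be chosen. The spares receive $0$.

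For each offset coordinate $(j,l)$, independently, draw $h$ uniformly from $\{0,\dots,b-1\}$ and let $J=hm+[m+r]\subset[K]$. The set $[K]\setminus J$ splits into $b-1$ intervals of length $m$ and $S-bm$ further levels. Give each block other than $j$ the common offset that shifts $[m]$ onto one of these intervals, and give the spares the further levels. At $x_{p,j,l}$ the model then produces every level outside $J$, whatever the permutations are.

The $s$-th member of block $j$ receives the offset $hm+\omega_s$. Here the $\omega_s$ are independent and uniform on the $Q$ integers $1-m,\dots,m+r-1$.

Fix $(p,j)$, and call $l$ \emph{critical} if $y_{p,j,l}$ lies in the set $J$ of $(j,l)$. This has probability at most $2/b$. Indeed, if $m\ge r$ then a level lies in $J$ for at most two values of $h$, and if $m=S$ then $b=1$. By Chernoff's inequality, at most $R_0$ indices are critical, except with probability $e^{-R_0/6}$.

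Condition on all the $h$'s. For a critical $l$, the variable $\xi_{s,l}=y_{p,j,l}-hm-\omega_s$ is uniform on $Q$ consecutive integers that include $[m]$, and these variables are independent. The sample is fitted if $\xi_{s,l}=\pi_{p,j}(s)$ for some $s$. By Lemma~\ref{cover}, a suitable $\pi_{p,j}$ exists except with total probability $e^{-m/36}+\exp(-m^{1/3})$.

There are $Pb\le S^3$ pairs $(p,j)$, and $m\ge\ln^4S$. For large $S$, the union bound shows that some choice of the offsets works for all pairs.
\end{proof}

\subsection{The Order of the Masking Length}

\begin{thm}\label{main}
There are absolute constants $c,C>0$ such that for all $K>S\ge3$ and $n\ge S^{C\ln\ln S}$,
\begin{equation}\label{two}
c\,nS\,\frac{\ln K}{\ln(K/S)}\ \le\ H(n,S,K)\ \le\ 4nS\,\frac{\ln K}{\ln(K/S)} .
\end{equation}
If $K-S>\sqrt S$, then \eqref{two} holds for all $n\ge S^2$. Moreover, $H(n,S,S+1)\ge c\,nS^2/\ln^4S$ for all $n\ge S^2$. All the lower bounds are attained by regressors in $\{0,1\}^n$ with at most three nonzero entries.
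\end{thm}

\begin{proof}
The upper bound follows from \eqref{ub}, since $\ln(2K)\le2\ln K$.

Write $\Gamma=\ln K/\ln(K/S)$. We have $\Gamma=1+\ln S/\ln(K/S)\le1+(S+1)\ln S$. So for bounded $S$, Example~\ref{triv} gives all the lower bounds, and we may take $S$ large. If $r\le S$, then $\ln(K/S)\ge r/(2S)$ and hence $\Gamma\le4S(\ln S)/r$. There are four cases.
\begin{enumerate}[1)]
\item If $r\le\sqrt S$, apply Proposition~\ref{match}.
\item If $\sqrt S<r\le S$, apply Proposition~\ref{block} with $m=r$. Here $Q\le3m$ and $\ln m\ge\frac12\ln S$.
\item If $r>S$ and $K+S\le S^{1.01}$, apply Proposition~\ref{block} with $m=S$. Here $\ln(Q/m)\le2\ln(K/S)$ and $\ln K\le1.01\ln S$.
\item If $r>S$ and $K+S>S^{1.01}$, then $K\ge S^{1.005}$ and $\Gamma\le201$. Example~\ref{triv} suffices.
\end{enumerate}
Only the first case needs more than $n\ge S^2$. For the bound with $K=S+1$ and $n\ge S^2$, apply Proposition~\ref{block} with $m=\lceil\ln^4S\rceil$ and $Q=2m$.
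\end{proof}

\section{Comparison with Existing Sample Counts}

The next proposition records what the methods of \cite{Mu} and \cite{Vidal03,Vidal08} give for our question.

\begin{prop}\label{old}
Suppose that $x_1,\dots,x_N$ mask the system \eqref{sys} at order $S$. Then $N\le\binom{n+S}{n}-1$. If any $n$ of the regressors are linearly independent, then $N\le N_0(n,S)$.
\end{prop}

\begin{proof}
Homogeneous polynomials of degree $S$ in $(x,y)$ with coefficient $1$ on $y^S$ form an affine space of dimension $\binom{n+S}{n}-1$. At time $k$, take such a polynomial that vanishes on the earlier samples. At $x_k$ it has at most $S$ roots in $y$, so we can activate a subsystem whose output is not a root. Each sample then strictly shrinks the affine space of vanishing polynomials. That space never becomes empty, because it contains $\prod_s(y-x^T\theta_s)$ for any exact fit. This proves the first bound.

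For the second, suppose that $N>N_0(n,S)$. Activate subsystem $s$ at $(n-1)(S-s+1)+1$ instants for each $s\in[S]$, which uses $N_0(n,S)$ samples. Activate subsystem $S+1$ at the remaining instants. In an exact fit, some parameter vector fits $n$ samples of subsystem $1$, and so equals $\vartheta_1$. By Assumption~\ref{ties} it fits no sample of another subsystem. Repeating the argument shows that the $S$ vectors are $\vartheta_1,\dots,\vartheta_S$. None of them fits a sample of subsystem $S+1$, a contradiction.
\end{proof}

For one extra subsystem, the results compare as follows.
\begin{enumerate}[1)]
\item Without general position, Theorem~\ref{upper} bounds the masking length by $2nS(S+1)\ln(2S+2)$, in place of $\binom{n+S}{n}-1$.
\item By Theorem~\ref{main}, $H(n,S,S+1)/N_0(n,S)$ has order $\ln S$ for large $n$. So the count of \cite{Mu} does not extend to arbitrary regressors, and its failure is exactly logarithmic. The statement is asymptotic, and we have not optimized the constants.
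\item Theorem~\ref{main} needs some condition on $n$. Proposition~\ref{old} gives $H(1,S,K)\le S$ and $H(2,S,K)\le S(S+3)/2$.
\end{enumerate}

The same order appears when the number of subsystems is known. Consider a deterministic predictor that sees the past samples and $x_k$, and then names $S$ possible values for $y_k$. It \emph{misses} if $y_k$ is not among them. Let $\mathcal{M}(n,S)$ be the least number of misses that can be guaranteed on all noise-free records of systems with at most $S$ subsystems.

\begin{cor}
$H(n,S,S+1)\le\mathcal{M}(n,S)\le2nS(S+1)\ln(2S+2)$. Hence $\mathcal{M}(n,S)=\Theta(nS^2\ln S)$ for $S\ge3$ and $n\ge S^{C\ln\ln S}$.
\end{cor}

\begin{proof}
Present masking regressors, and always activate one of the $S+1$ subsystems whose output is not named. The predictor misses every sample, although the record is $S$-fittable. This is the lower bound.

For the upper bound, run the procedure of Section 2.1 with $\rho=S/(S+1)$ and $\gamma=\sqrt\rho/(1+\sqrt\rho)$. Name $S$ values with the largest $q_k$. Since $\sum_vq_k(v)\le S$, a miss implies $q_k(y_k)\le\rho$. By \eqref{rec}, the total weight never increases, and each miss multiplies it by at most $\sqrt\rho$. By Lemma~\ref{weights} it stays at least $(2S+2)^{-nS}$. The bound follows from $\ln(1/\rho)\ge1/(S+1)$.
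\end{proof}

\section{Concluding remarks}

For arbitrary regressors of large dimension, an extra subsystem can stay hidden for $\Theta(nS^2\ln S)$ samples under every switching sequence. Uniformly random switching exposes it within the same order of samples.

Two questions remain open. For $K=S+1$ and dimensions polynomial in $S$ with $n\ge S^2$, our bounds differ by a power of $\ln S$. Also, our lower bounds use unstructured regressors, as the model of \cite{Mu} permits, and we do not know whether they hold for the shifted regressors of a single-input FIR system.

\end{document}
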